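\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\renewcommand{\theprop}{S.\arabic{prop}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CG}{\mathcal G}
\newcommand{\CB}{\mathcal B}
\newcommand{\CR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Minimax Rates for Separable Neural Operators\\
in Function-on-Function Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsing, Huang and Morimoto (2026) proved that least squares over shallow
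separable neural operators is consistent when the predictor is Gaussian with a
$\beta$-H\"older canonical metric and the regression operator is locally
$\alpha$-H\"older in the sup norm. They left the rate open. Under weaker model
assumptions, we bound the untruncated predictive risk by a multiple of
\[
(\log n)^{-\alpha(2\beta+1)}
+\rho^{2\alpha\beta}\{\log(e/\rho)\}^{\min\{\alpha,\,2\alpha(1-\alpha)\}}+\Gamma,
\]
where $\rho$ is the mesh of the input grid and $\Gamma$ is the interpolation
error of the output grid. The bound holds for every such Gaussian process and
every non-affine Lipschitz activation, with tuning that depends only on $n$.
For quasi-uniform input grids and an explicit range of response smoothness, it
is the exact order of the minimax risk, including the logarithmic factor, which
changes form at $\alpha=1/2$. Under the original, stronger H\"older condition,
the same estimator is faster and again minimax for fractional Brownian and
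rough Mat\'ern predictors.
\end{abstract}

\noindent\textbf{Keywords:} function-on-function regression, separable neural
operators, minimax rates, Gaussian processes, discretely observed curves

\section{Introduction}

Regressing one random curve on another is a basic problem of functional data
analysis; see Ramsay and Silverman (2005) and Hsing and Eubank (2015) for
background. We study the model
\[
Y(t)=G_0(X)(t)+\varepsilon(t),\qquad t\in[0,1],
\]
in which the regression operator $G_0$ is unknown and may be nonlinear, and $n$
independent pairs of curves are recorded on finite grids.

Hsing, Huang and Morimoto (2026), hereafter HHM, estimate $G_0$ by least squares
over shallow separable neural operators (SNOs). They take $X$ to be Gaussian
with a $\beta$-H\"older canonical metric, and $G_0$ to be locally
$\alpha$-H\"older in the sup norm. Their main theorem states that the predictive
risk on a truncated domain tends to zero. It has no rate, because the
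approximation theorem of Chen and Chen (1995), on which it rests, does not
control the size of the network.

Rates are known for neighboring problems. Arguments based on small-ball
probabilities or metric entropy (Ferraty and Vieu, 2006; Mas, 2012; Meister,
2016) lead to $(\log n)^{-2\alpha\beta}$ for predictors of this smoothness.
H.~Liu et al.\ (2024) and Weihs and Schaeffer (2026) give risk bounds for deep
operator networks. For Lipschitz maps between Hilbert spaces, Adcock, Griebel and
Maier (2024, 2026) develop Hermite approximation under Gaussian measures, and
Adcock, Maier and Parhi (2025) prove minimax bounds. The result closest to ours
is due to Y.~Liu (2026). For bounded Lipschitz maps on a Hilbert space, with
$d$-dimensional output and fully observed inputs from a known product law with
eigenvalues of order $j^{-\tau}$, it gives the squared minimax error
$(\log n)^{-\tau-1}\min(d,\log n)$, attained by a Hermite series. These
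Hilbert-space upper bounds do not cover the model of HHM, since operators built
from point values or maxima of $x$ are not continuous on $L^2[0,1]$.

We prove a rate for the SNO estimator that holds for all the predictors and
operators allowed by HHM. It requires the H\"older condition only from the sup
norm into $L^2[0,1]$. Its dependence on $n$ improves on the small-ball rate by a
factor $(\log n)^\alpha$. For $\alpha=1$ it equals Y.~Liu's rate with
$\tau=2\beta+1$ and $d=\infty$, although the input norm is the sup norm and the
covariance is unknown. We also find the exact cost of observing the predictor on
a grid. This cost contains a power of $\log(1/\rho)$ that increases on
$0<\alpha\le1/2$ and returns to zero at $\alpha=1$. Its proof uses a variance
inequality for Hilbert-valued H\"older maps on $\ell_\infty$ that appears to be
new. Our lower bound in $n$ is an adaptation of Y.~Liu's construction.

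Section~\ref{s:SNO} recalls the architecture and outlines the approximation
argument. Section~\ref{s:theory} gives the assumptions and theorems. The proofs
are in the Supplement, whose items carry the prefix S.

\section{Separable Neural Operators}\label{s:SNO}

\begin{defn}
A shallow SNO with activation $\sigma$ and finite sensor set $S\subset[0,1]$ is
a map of the form
\begin{equation}\label{e:SNO}
G(x)(t)=\sum_{k}\sum_{i}c_{ki}\,
\sigma\Big(\sum_{s\in S}u_{kis}\,x(s)+\theta_{ki}\Big)\,\sigma(v_kt+\zeta_k),
\end{equation}
where both outer sums are finite.
\end{defn}

This is the architecture of Chen and Chen (1995), and DeepONet (Lu et al., 2021)
is its deep version. The classical theory approximates an operator uniformly on
a compact set. Predictive risk calls only for approximation in mean square under
the law of $X$, which is considerably cheaper.

We use this in three steps. First, $G_0$ is averaged over a small random
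perturbation of its argument, chosen to have little Fisher information. The
average satisfies a weighted Gaussian Sobolev bound. Second, it is recovered by
extrapolation from heavily smoothed copies of itself. This gives a Fourier
integral of mass $e^{Cm}$ with squared error of order $m^{-\alpha(2\beta+1)}$.
Third, the integral is sampled as in Barron (1993), which produces a network
\eqref{e:SNO} of size $e^{Cm}$.

\section{Theoretical Results}\label{s:theory}

We write $\|x\|$ for the sup norm on $[0,1]$, $|\cdot|$ and $|\cdot|_\infty$ for
the Euclidean and maximum norms of vectors, and $\|V\|_q=(\E|V|^q)^{1/q}$ for a
random vector $V$. Unless stated otherwise, $C$ and $c$ denote positive constants
that depend only on $\sigma$ and the constants in the assumptions.

\subsection{Model assumptions and sampling design}

\begin{assumption}\label{a:X}
$X$ is a centered Gaussian process with continuous paths. For some
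$\beta\in(0,1]$ and $\lambda>0$, we have $\|X(0)\|_2\le\lambda$ and
$\|X(s)-X(t)\|_2\le\lambda|s-t|^\beta$ for all $s,t$.
\end{assumption}

\begin{assumption}\label{a:G}
$G_0:C[0,1]\to C[0,1]$ is measurable. For $p=2$ or $p=\infty$, and some
$\alpha,\vartheta\in(0,1]$ and $\nu,C_0>0$:
\begin{itemize}
\item[(i)] whenever $u\ge1$ and $\|x\|,\|y\|\le u$,
\[
\|G_0(x)\|_{L^p}\le C_0u^\nu,\qquad
\|G_0(x)-G_0(y)\|_{L^p}\le C_0u^\nu\|x-y\|^\alpha;
\]
\item[(ii)] $\|G_0(X)(s)-G_0(X)(t)\|_2\le C_0|s-t|^\vartheta$ for all $s,t$.
\end{itemize}
\end{assumption}

Let $S$ and $T=\{t_\ell\}$ be nonempty finite subsets of $[0,1]$, and put
$J=|S|$. Let $\rho$ and $\gamma$ be the maximal spacings of $S\cup\{0,1\}$ and
$T\cup\{0,1\}$, and set
\[
\Gamma=\int_0^1\dist(t,T)^{2\vartheta}\,dt\le\gamma^{2\vartheta}.
\]

\begin{assumption}\label{a:data}
We observe $X_i(s)$, $s\in S$, and $Y_{i\ell}=G_0(X_i)(t_\ell)+e_{i\ell}$ for
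$i=1,\dots,n$. The pairs $(X_i,(e_{i\ell})_\ell)$ are iid, $X_i$ has the law of
$X$, $\E(e_{i\ell}\mid X_i)=0$ and $\|e_{i\ell}\|_2\le C_0$.
\end{assumption}

\begin{remark}
\begin{itemize}
\item[(a)] The assumptions of HHM imply these with $p=\infty$ and $\vartheta=1$,
where $e_{i\ell}$ combines the error process and the measurement error. The case
$p=\infty$ is contained in the case $p=2$. We do not need Gaussian errors, nested
grids or $G_0(0)=0$.
\item[(b)] The concurrent operator $G_0(x)(t)=x(t)$ and the running maximum
$G_0(x)(t)=\max_{s\le t}x(s)$ satisfy Assumption~\ref{a:G} with
$\vartheta=\beta$. HHM exclude both when $X$ is Brownian motion, because the
response is not absolutely continuous.
\end{itemize}
\end{remark}

\subsection{Neural-network assumptions}

\begin{assumption}\label{a:net}
The activation $\sigma$ is Lipschitz and not affine.
\end{assumption}

Every Lipschitz Tauber--Wiener activation qualifies, including ReLU, sigmoid and
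$\tanh$. For an integer $N\ge2$, let $\CG_N$ consist of the maps \eqref{e:SNO},
multiplied by $\mathbf 1(\max_{s\in S}|x(s)|\le N)$, subject to the following
constraints. Each of $k$ and $i$ takes at most $N$ values, all parameters lie in
$[-N,N]$, each vector $(u_{kis})_s$ has at most $N$ nonzero entries, and
$\sup_{x,t}|G(x)(t)|\le N^2$. This is the sieve of HHM with
$p_n=q_n=r_n=b_n=u=N$ and envelope $u^2$.

\subsection{Main results}

Let $w_\ell$ be the length of the set of $t\in[0,1]$ whose nearest point of $T$
is $t_\ell$. The estimator of HHM is a measurable minimizer
\[
\wh G_N\in\operatorname*{argmin}_{G\in\CG_N}\
\frac1n\sum_{i=1}^n\sum_\ell w_\ell\{Y_{i\ell}-G(X_i)(t_\ell)\}^2 .
\]
Let $\bar G_N(x)(t)$ be the value of $\wh G_N(x)$ at the point of $T$ nearest to
$t$. With $X$ independent of the sample, the risk is
$\CR(\wh G)=\E\|\wh G(X)-G_0(X)\|_{L^2}^2$. The target is not truncated. Put
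\[
\kappa=\min\{\alpha,\,2\alpha(1-\alpha)\},\qquad
\Delta_n=(\log n)^{-\alpha(2\beta+1)}
+\rho^{2\alpha\beta}\{\log(e/\rho)\}^{\kappa}+\Gamma .
\]
Finally, let $G_n^*$ be $\bar G_N$ with $N=\lceil n^{1/15}\rceil$, computed after
$S$ has been thinned to a maximal $1/n$-separated subset.

\begin{thm}\label{t:upper}
Let Assumptions~\ref{a:X}--\ref{a:net} hold with $p=2$. For all $n,N\ge2$ and
all grids,
\begin{equation}\label{e:main}
\CR(\bar G_N)\le C\Big\{\Delta_N+N^6\sqrt{\log(nJ)/n}\Big\},\qquad
\CR(\wh G_N)\le2\CR(\bar G_N)+CN^{14}\gamma^2 .
\end{equation}
In particular, $\CR(G_n^*)\le C\Delta_n$.
\end{thm}

In the lower bounds, an estimator is any measurable rule that predicts from the
sample and the values of the new curve on $S$. The errors are independent of the
predictors and have any fixed law allowed by Assumption~\ref{a:data}. They may
be zero.

\begin{thm}\label{t:lower}
Suppose that $\vartheta\le\alpha(\beta+1/2)$ and $J\rho\le C_1$. For all
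sufficiently large $n$,
\[
\inf_{\wh G}\ \sup_{(X,G_0)}\CR(\wh G)\ge c\,\Delta_n ,
\]
where the supremum is over the pairs that satisfy Assumptions~\ref{a:X} and
\ref{a:G} with $p=2$, and $c$ may also depend on $C_1$.
\end{thm}

Thus $G_n^*$ attains the minimax rate without knowledge of $\alpha$, $\beta$,
$\vartheta$ or the covariance of $X$. It also benefits from the stronger
condition $p=\infty$. Call $X$ \emph{localized} if it has the law of
$\sum_{j\ge1}\xi_j\psi_j$, where the $\xi_j$ are iid $N(0,1)$ and the
$\psi_j\in C[0,1]$ satisfy
\begin{equation}\label{e:loc}
\Big\|\sum_{2^l\le j<2^{l+1}}|\psi_j|\Big\|\le\lambda2^{-l\beta},\qquad l\ge0 .
\end{equation}

\begin{thm}\label{t:sup}
Let Assumptions~\ref{a:X}--\ref{a:net} hold with $p=\infty$.
\begin{itemize}
\item[(i)] Theorem~\ref{t:upper} holds with $\kappa$ replaced by $0$.
\item[(ii)] If $X$ is localized, it holds with $\Delta_n$ replaced by
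$\Delta_n'=(\log n)^{-\alpha(2\beta+2)}+\rho^{2\alpha\beta}+\Gamma$.
\item[(iii)] Fractional Brownian motion and the Mat\'ern process of index
$\beta\in(0,1)$ are localized for a suitable $\lambda$. For each of them, the
minimax risk over $G_0$ is of order $\Delta_n'$ for large $n$, uniformly over all
grids, with constants that may depend on the process.
\end{itemize}
\end{thm}

\begin{remark}
\begin{itemize}
\item[(a)] Under the sampling conditions of HHM, namely $\log J=o(n)$ and
$\rho,\gamma\to0$, \eqref{e:main} gives $\CR(\wh G_N)\to0$ whenever $N\to\infty$
slowly enough. This bounds the risk on every truncated domain at once. If
$\gamma\le n^{-1/2}$, the rates for $G_n^*$ also hold without the
nearest-point step.
\item[(b)] For $\alpha=1$ and $\beta=1/2$, which includes Brownian motion, the
small-ball rate is $(\log n)^{-1}$. The first terms of $\Delta_n$ and $\Delta_n'$
are $(\log n)^{-2}$ and $(\log n)^{-3}$.
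\item[(c)] Two cases are not settled. For $p=2$ and
$\vartheta>\alpha(\beta+1/2)$, we do not claim that the first term of $\Delta_n$
is optimal. For $p=\infty$ and the full class of Assumption~\ref{a:X}, we show
only that the best exponent of $1/\log n$ lies between $\alpha(2\beta+1)$ and
$\alpha(2\beta+2)$. As in HHM, the results concern a global least-squares
minimizer.
\end{itemize}
\end{remark}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\large\bfseries Supplementary Material\end{center}

\section{Proof of Theorem~\ref{t:upper} and Theorem~\ref{t:sup}(i)--(ii)}

We state four propositions and deduce the upper bounds from them. The
propositions are proved in Sections~\ref{s:fourier}--\ref{s:est}, after the
auxiliary lemmas.

Put $\|y\|_T^2=\sum_\ell w_\ell\,y(t_\ell)^2$. Call $F:C[0,1]\to\R^M$
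\emph{regular} if $|F(x)|\le2C_0u^\nu$ and
$|F(x)-F(y)|\le2C_0u^\nu\|x-y\|^\alpha$ whenever $u\ge1$ and $\|x\|,\|y\|\le u$.
For a random vector $V$, let $\CB(A;V)$ be the set of random variables
\[
\operatorname{Re}\int e^{i\omega\cdot V}\mu(d\omega),
\qquad\text{$\mu$ a complex measure with }\int(1+|\omega|)\,|\mu|(d\omega)\le A .
\]

\begin{prop}\label{p:fourier}
Let $F$ be regular and $m\ge1$ an integer. There are a standard Gaussian vector
$\xi$, jointly Gaussian with $X$, and $H=(H_1,\dots,H_M)$ with
$H_k\in\CB(e^{Cm};\xi)$ such that
\[
\|F(X)-H\|_2^2\le C\{m^{-\alpha(2\beta+1)}+Me^{-2m}\}.
\]
If $M=1$ and $X$ is localized, the right side can be replaced by
$Cm^{-\alpha(2\beta+2)}$.
\end{prop}

\begin{prop}\label{p:grid}
Let $F$ be regular and $h\in(0,1]$. Let $Z$ be a random vector, jointly Gaussian
with $X$, such that $\var\{X(t)\mid Z\}\le(\lambda^2+1)h^{2\beta}$ for all $t$.
Then
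\[
\|F(X)-\E\{F(X)\mid Z\}\|_2^2\le Ch^{2\alpha\beta}\{\log(e/h)\}^\kappa .
\]
If $M=1$, this holds with $\kappa$ replaced by $0$.
\end{prop}

\begin{prop}\label{p:net}
We have $\inf_{G\in\CG_N}\E\|G(X)-G_0(X)\|_T^2\le C\Delta_N$. If $p=\infty$, this
holds with $\kappa$ replaced by $0$. If moreover $X$ is localized, it holds with
$\Delta_N'$ in place of $\Delta_N$.
\end{prop}

\begin{prop}\label{p:est}
We have
\[
\E\|\wh G_N(X)-G_0(X)\|_T^2\le\inf_{G\in\CG_N}\E\|G(X)-G_0(X)\|_T^2
+CN^6\sqrt{\log(nJ)/n}.
\]
\end{prop}

\begin{proof}[Proof of the upper bounds]
Assumption~\ref{a:G}(ii) gives
$\CR(\bar G_N)\le2\E\|\wh G_N(X)-G_0(X)\|_T^2+2C_0^2\Gamma$. The bounds for
$\bar G_N$ follow from Propositions~\ref{p:net} and~\ref{p:est}. Since
$|\sigma(z)|\le C(1+|z|)$, each member of $\CG_N$ is $CN^7$-Lipschitz in $t$,
which gives the bound for $\wh G_N$. Thinning leaves at most $n+1$ points and
increases $\rho$ by at most $2/n$. For $N=\lceil n^{1/15}\rceil$, both this
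increase and the last term of the first bound in \eqref{e:main} contribute only
a negative power of $n$.
\end{proof}

\section{Auxiliary lemmas}

Let $X_K$ be the linear interpolant of $X$ at the multiples of $2^{-K}$. Its
Schauder expansion is $X_K=\sum_{l\le K}\sum_ic_{li}\phi_{li}$. Level $l$ has
$M_l\le2^{l+1}$ terms, $\sum_i|\phi_{li}|\le1$, and
$\|c_{li}\|_2\le2\lambda2^{-l\beta}$. The usual bound on Gaussian maxima gives,
for every $q\ge1$,
\begin{equation}\label{e:mom}
\E\|X\|^q\le C_q,\qquad(\E\|X-X_K\|^q)^{1/q}\le C_q2^{-K\beta/2}.
\end{equation}
Together with H\"older's inequality, this absorbs the factors $(1+\|X\|)^\nu$
that appear below.

In the next two lemmas, norms are taken under $\xi\sim N(0,I_d)$, and constants
do not depend on $d$. Fix an integer $m\ge1$ and put
\[
a_j=m^{-1}\min\{(j/m)^3,\ (j/m)^{\beta/2}\}.
\]
Weights that grow slowly beyond $j=m$ are also used by Y.~Liu (2026). Let
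$\theta_j=\frac\pi2\min\{1,(a_j/U_j)^2\}$, with $U_j$ iid standard exponential.
For $Z\sim N(0,I_d)$, define
\[
R_\theta f(x)=\E_Zf\big((x_j\cos\theta_j+Z_j\sin\theta_j)_j\big),\qquad
P=\E_\theta R_\theta .
\]
These operators are diagonal in the Hermite basis, with eigenvalues in $[0,1]$.

\begin{lemma}\label{l:P}
Let $f:\R^d\to\R$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial
growth, and put $Df=\sum_ja_j|\partial_jf|$. Then
\[
\|(I-P)^3f\|_2^2\le C\min\Big\{\sum_ja_j\|\partial_jf\|_2^2,\ \|Df\|_4^2\Big\}.
\]
\end{lemma}

\begin{proof}
We use the rotation argument of Pisier (1986); see Austin (2016) for a related
$L^1$ estimate. Let $\xi(s)_j=\xi_j\cos s\theta_j+Z_j\sin s\theta_j$. Given
$\theta$, the derivative of $\xi(s)$ is $(\theta_jZ(s)_j)_j$, where $\xi(s)$ and
$Z(s)$ are independent standard Gaussian vectors. Integrate over $s\in[0,1]$ and
use $\E\theta_j\le\pi a_j$ and $\theta_j\le\pi/2$. For $q=1,2$, this gives
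\begin{equation}\label{e:rot}
\|f-Pf\|_q^q\le\E\Big|\sum_j\theta_jZ_j\partial_jf(\xi)\Big|^q
\le C\sum_ja_j\|\partial_jf\|_q^q .
\end{equation}
The case $q=2$ proves the first bound.

For the second we use Maz'ya's truncation device. Put $u_k=(I-P)^kf$ and
$\epsilon=\|Df\|_4$. Since $|\partial_jPf|\le P|\partial_jf|$, we have
$\|Du_k\|_4\le2^k\epsilon$. For $t>0$, let $v=\operatorname{sign}(u_k)(|u_k|-t)_+$.
Then $|u_{k+1}-(I-P)v|\le2t$, and $Dv=\mathbf 1(|u_k|>t)Du_k$ almost everywhere.
Markov's inequality, \eqref{e:rot} with $q=1$, and H\"older's inequality give,
for $k=0,1,2$,
\[
\pr(|u_{k+1}|>3t)\le C(\epsilon/t)\,\pr(|u_k|>t)^{3/4}.
\]
Hence $\pr(|u_3|>t)\le C(\epsilon/t)^{37/16}$. As $37/16>2$, it follows that
$\|u_3\|_2\le C\epsilon$.
\end{proof}

\begin{lemma}\label{l:extra}
If $\|f\|_4<\infty$, there is $H\in\CB(e^{Cm}\|f\|_4;\xi)$ with
\[
\|f(\xi)-H\|_2\le8\|(I-P)^3f\|_2+e^{-m}\|f\|_4 .
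\]
\end{lemma}

\begin{proof}
Let
\[
Q(x)=\sum_{k=m}^{2m+2}\binom{2m+2}kx^k(1-x)^{2m+2-k}=\sum_{s=m}^{2m+2}q_sx^s,
\]
so that $\sum_s|q_s|\le3^{2m+2}\le e^{5m}$. For $x\in[0,1]$, $1-Q(x)$ is the
probability of at least $m+3$ failures in $2m+2$ trials with success probability
$x$. Counting triples of failures gives
\[
0\le1-Q(x)\le(1-x)^3\binom{2m+2}3\Big/\binom{m+3}3\le8(1-x)^3 .
\]
Thus $\|f-Q(P)f\|_2\le8\|(I-P)^3f\|_2$. It suffices to approximate each $P^sf$,
$s\ge m$, within $e^{-6m}\|f\|_4$ by a member of $\CB(e^{Cm}\|f\|_4;\xi)$.

We have $P^s=\E R_\Theta$, where $\cos\Theta_j$ is a product of $s$ independent
copies of $\cos\theta_j$. The angle $\Theta_j$ is at least the largest of the
first $m$ copies of $\theta_j$. Hence there are iid standard exponential
variables $E_j$ such that $\Theta_j<\pi/2$ implies
\begin{equation}\label{e:angle}
E_j>ma_j\quad\text{and}\quad\sin\Theta_j\ge(ma_j/E_j)^2 .
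\end{equation}
Fix $\Theta$. Let $\mathcal A=\{j:\Theta_j<\pi/2\}$ and $k=|\mathcal A|$. Let $g$
be the conditional expectation of $f$ given the coordinates in $\mathcal A$, and
put $g_1(y)=g(y)\mathbf 1(|y|^2\le4k+96m)$. Then $R_\Theta f=R_\Theta g$. Since
$\E e^{\chi_k^2/4}=2^{k/2}$,
\[
\|R_\Theta f-R_\Theta g_1\|_2\le\|f\|_4\,\pr(\chi_k^2>4k+96m)^{1/4}
\le e^{-6m}\|f\|_4 .
\]
Write the normal density as $(2\pi)^{-1/2}\E e^{izW}$ with $W\sim N(0,1)$. Then
\[
R_\Theta g_1(x)=(2\pi)^{-k/2}\int g_1(y)\prod_{j\in\mathcal A}
\frac{\E\exp\{iW_j(x_j\cos\Theta_j-y_j)/\sin\Theta_j\}}{\sin\Theta_j}\,dy .
\]
This is a Fourier integral in $x$ with frequencies $\omega_j=W_j\cot\Theta_j$.
Since $1+|\omega|\le\prod_j(1+|\omega_j|)$, its weighted mass is at most
$e^{2k+48m}\|f\|_1\prod_{j\in\mathcal A}2\sin^{-2}\Theta_j$. By \eqref{e:angle},
the expectation of this bound over $\Theta$ is at most
\[
e^{48m}\|f\|_1\prod_j\{1+C(ma_j)^{-4}e^{-ma_j/2}\}.
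\]
The logarithm of the product is at most
$C\sum_{j\le m}\log(em/j)+C\sum_{j>m}\exp\{-(j/m)^{\beta/2}/2\}\le Cm$.
Averaging $R_\Theta g_1$ over $\Theta$ gives the required approximation.
\end{proof}

\begin{lemma}\label{l:fisher}
Let $A$ be a matrix with $k$ rows, each of norm at most one. Let $\Pi$ be the
orthogonal projection onto its row space, and let $r\ge2$. There is a $C^1$
density on $\R^k$, supported in $[-r-1,r+1]^k$, whose Fisher information matrix
$\mathcal I$ satisfies
\[
A^\top\mathcal IA\preceq\Pi+16e^{-r^2/4}A^\top A .
\]
\end{lemma}

\begin{proof}
Put $V=AA^\top+I$ and $\chi(z)=\{1-(|z|-r)_+^2\}_+^4$. Take the density $\varpi$
proportional to $\exp(-u^\top V^{-1}u/2)\prod_i\chi(u_i)$. Its gradient is
Lipschitz with compact support, so
\[
\mathcal I=-\int\varpi\,\nabla^2\log\varpi=V^{-1}+\operatorname{diag}(h_i),\qquad
h_i=\frac{\E_i\{-\chi(u_i)(\log\chi)''(u_i)\}}{\E_i\chi(u_i)} .
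\]
Here $\E_i$ refers to the normalized density with the factor $\chi(u_i)$ removed.
The function $\chi$ is even and log-concave, and
$-\chi(\log\chi)''\le8\cdot\mathbf 1(|z|>r)$. Marginals of log-concave functions
are log-concave (Pr\'ekopa, 1973). So under $\E_i$ the density of $u_i$ is the
$N(0,V_{ii})$ density times a nonincreasing function of $|u_i|$. As $V_{ii}\le2$,
we get $\pr_i(|u_i|>r)\le e^{-r^2/4}\le1/2$, and hence $h_i\le16e^{-r^2/4}$.
Finally, $A^\top V^{-1}A\preceq\Pi$.
\end{proof}

\begin{lemma}\label{l:lip}
Let $f$ be regular and real-valued, $\delta\in(0,1]$, and $w(x)=(1+\|x\|)^\nu$.
There is a function $f_\delta$ with $|f-f_\delta|\le C\delta^\alpha w$ whose
local Lipschitz constant at $x$ is at most $C\delta^{\alpha-1}w(x)$.
\end{lemma}

\begin{proof}
The function $g=f/w$ is bounded and globally $\alpha$-H\"older, say with constant
$L\le C$. Its inf-convolution
$g_\delta(x)=\inf_y\{g(y)+L\delta^{\alpha-1}\|x-y\|\}$ is
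$L\delta^{\alpha-1}$-Lipschitz. Since $z^\alpha\le\delta^\alpha+\delta^{\alpha-1}z$
for $z\ge0$, we have $g-L\delta^\alpha\le g_\delta\le g$. Take
$f_\delta=wg_\delta$.
\end{proof}

\begin{lemma}\label{l:act}
Let $R\ge2$, and let $\phi:\R\to[-1,1]$ be $R$-Lipschitz. There is a sum
$\sum_kc_k\sigma(v_kz+\zeta_k)$ with at most $R^C$ terms and parameters bounded
by $R^C$ that is within $1/R$ of $\phi$ on $[-R,R]$.
\end{lemma}

\begin{proof}
The argument is of ridgelet type (Sonoda and Murata, 2017). Since $\sigma$ is not
a polynomial, its distributional Fourier transform $\wh\sigma$ is not supported
at the origin. Choose $\chi\in C_c^\infty(\R\setminus\{0\})$ with
$\langle\wh\sigma,\chi/|\omega|\rangle=(2\pi)^{-1/2}$. With
$\wh\chi(b)=\int e^{-ib\omega}\chi(\omega)\,d\omega$ and $a\sim N(0,1)$, put
\[
\mathcal K(z)=\E\int\sigma(az+b)\wh\chi(b)\,db
=\big\langle\wh\sigma,\ \chi(\omega)e^{-\omega^2z^2/2}\big\rangle .
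\]
Then $|\mathcal K(z)|\le Ce^{-cz^2}$ and $\int\mathcal K=1$. For $h=cR^{-2}$ and
$|z|\le R$, the integral $h^{-1}\int_{-2R}^{2R}\phi(y)\mathcal K\{(z-y)/h\}\,dy$
is therefore within $1/(3R)$ of $\phi(z)$.

This is an integral of $\sigma\{a(z-y)/h+b\}$ against a measure in $(a,b,y)$ of
mass at most $CR^3$, with rapidly decreasing tails in $a$ and $b$. The integrand
is at most $CR^3(1+|a|+|b|)$. Restricting to $|a|,|b|\le R^C$ costs at most
$1/(3R)$. Divide the remaining box into cubes of side $R^{-C'}$ and move the mass
of each cube to a corner. As $\sigma$ is Lipschitz, this costs at most $1/(3R)$
for a large constant $C'$. Take real parts.
\end{proof}

\section{Proof of Proposition~\ref{p:fourier}}\label{s:fourier}

\emph{General predictors.} Put $\delta=m^{-\beta-1/2}$, and choose $K$ so that
$\|F(X)-F(X_K)\|_2\le\delta^\alpha$. For $l\le K$, write
$(c_{li})_i=2\lambda2^{-l\beta}A_l\xi$, where $\xi$ is a standard Gaussian vector
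and the rows of $A_l$ have norm at most one. Set
\[
x_l=2^l/m,\qquad s_l=\delta\min(x_l,1/x_l)^{\beta/2},\qquad
r_l^2=4+12|\log x_l| .
\]
Let $V_l$ be independent vectors with the densities $\varpi_l$ that
Lemma~\ref{l:fisher} gives for $(A_l,r_l)$. Put
$W=\sum_{l\le K}s_l\sum_iV_{li}\phi_{li}$. Then
$\|W\|\le\sum_ls_l(r_l+1)\le C\delta$. Hence $\wt F(\xi)=\E_WF(X_K+W)$ satisfies
$\|\wt F(\xi)-F(X)\|_2\le C\delta^\alpha$.

Let $b_l=(2\lambda2^{-l\beta}/s_l)^2=4\lambda^2m\max(x_l^{-3\beta},x_l^{-\beta})$.
A change in $\xi$ amounts to a shift of the densities $\varpi_l$, so
\[
\partial_j\wt F(\xi)=\E_W\big[\{F(X_K+W)-F(X_K)\}\,\Xi_j\big],\qquad
\Xi=-\sum_l\sqrt{b_l}\,A_l^\top\nabla\log\varpi_l(V_l).
\]
The score $\Xi$ has mean zero. By Lemma~\ref{l:fisher}, its covariance is at most
\[
\sum_lb_l\Pi_l+16\sum_lb_le^{-r_l^2/4}A_l^\top A_l .
\]
In the first sum, the levels with $2^{l+2}\le j$ have total rank less than $j$.
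The $j$th largest eigenvalue of that sum is thus at most
$\sum_{l:\,2^{l+2}>j}b_l\le C/a_j$. The second sum has trace at most
$C\sum_lb_l\min(x_l,1/x_l)^3mx_l\le Cm^2$, so its $j$th largest eigenvalue is at
most $Cm^2/j\le C/a_j$. Apply Weyl's inequality with index $\lceil j/2\rceil$ in
each sum. It shows that the $j$th largest eigenvalue of the covariance of $\Xi$
is at most $C/a_j$.

Rotate $\xi$ so that this covariance is diagonal with nonincreasing entries. The
$\Xi_j$ are then orthogonal, and Bessel's inequality gives
\[
\sum_ja_j|\partial_j\wt F(\xi)|^2\le C\,\E_W|F(X_K+W)-F(X_K)|^2
\le C(1+\|X_K\|)^{2\nu}\delta^{2\alpha}.
\]
Each coordinate satisfies $\|\wt F_k\|_4\le C$. Apply Lemma~\ref{l:extra} and the
first bound of Lemma~\ref{l:P} to each coordinate, and add the squared errors.

\smallskip
\emph{Localized predictors, $M=1$.} Put $\delta=m^{-\beta-1}$, and take
$F_\delta$ from Lemma~\ref{l:lip}. Let
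$f(\xi)=F_\delta(\sum_{j<2^K}\xi_j\psi_j)$. By \eqref{e:loc}, these partial sums
converge in sup norm, in every moment. So $\|f(\xi)-F(X)\|_2\le C\delta^\alpha$
for large $K$. Moving the coordinates of one block with arbitrary signs, we
obtain from \eqref{e:loc} that
\[
\Big\|\sum_{2^l\le j<2^{l+1}}|\partial_jf|\Big\|_4\le C\delta^{\alpha-1}2^{-l\beta}.
\]
Therefore
\[
\|Df\|_4\le C\delta^{\alpha-1}m^{-\beta-1}
\sum_lx_l^{-\beta}\min(x_l^3,x_l^{\beta/2})\le C\delta^\alpha .
\]
Apply Lemma~\ref{l:extra} and the second bound of Lemma~\ref{l:P}. \qed

\section{Proof of Proposition~\ref{p:grid}}

Take the least $K\ge0$ with $2^{-K}\le h^2$. By \eqref{e:mom}, replacing $F(X)$
by $F(X_K)$ costs at most $Ch^{2\alpha\beta}$. Write $F(X_K)=\Phi(V)$, where $V$
lists the $L=2^K+1$ values that determine $X_K$. Given $Z$, we have
$V=\mu+vA\xi$, where $v=(\lambda^2+1)^{1/2}h^\beta$, the rows of $A$ have norm at
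most one, and $\xi$ is standard Gaussian. We bound the expected conditional
variance of $\Phi(V)$, summed over coordinates. We use the Gaussian Poincar\'e
inequality $\var g(\xi)\le\E|\nabla g(\xi)|^2$.

Suppose first that $M=1$, and replace $F$ by $F_\delta$ with $\delta=h^\beta$.
Since $|Az|_\infty\le|z|$, the resulting function of $\xi$ has gradient of norm
at most $Cv\delta^{\alpha-1}(1+|V|_\infty)^\nu$. The Poincar\'e inequality gives
the bound $Ch^{2\alpha\beta}$.

For general $M$, the bound on Gaussian maxima gives
$\|\Phi(V)-\Phi(\mu)\|_2^2\le Cv^{2\alpha}(\log L)^\alpha$. It remains to obtain
the exponent $2\alpha(1-\alpha)$. We perturb $V$ by a location M-estimator with
bounded score (Huber, 1964), which is shift-equivariant but insensitive to any
single observation.

For $y\in\R^k$, let $\wh\theta(y)$ solve $\sum_i\arctan(y_i-\theta)=0$. Call $y$
good if at least $3k/4$ of its entries lie in $[-3,3]$. If $y$ is good, the sum is
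positive at $\theta=-4$, negative at $\theta=4$, and has slope at most $-3k/200$
in between. Thus $|\wh\theta(y)|\le4$, and
$|\wh\theta(y)-\wh\theta(y')|\le C/k$ if $y$ and $y'$ are good and differ in one
entry. In all cases $|\wh\theta(y)|\le|y|_\infty$.

Let $\zeta_1,\dots,\zeta_k$ be independent copies of $\xi$, independent of
everything else. Define $W\in\R^L$ by
$W_a=\wh\theta\{(A\zeta_1)_a,\dots,(A\zeta_k)_a\}$. Define $W'$ likewise, with
$\zeta_1$ replaced by a fresh copy. Each $(A\zeta_i)_a$ lies in $[-3,3]$ with
probability at least $8/9$. Take $k=\lceil C\log L\rceil$ with $C$ large. By
Hoeffding's inequality, the samples defining $W$ and $W'$ are all good outside
an event of probability at most $e^{-ck}$. The $q$-norm of their largest entry is
at most $C_q\sqrt k$. Hence, for every $q\ge1$,
\begin{equation}\label{e:huber}
(\E|W|_\infty^q)^{1/q}\le C_q,\qquad(\E|W-W'|_\infty^q)^{1/q}\le C_q/k .
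\end{equation}

Put $r=k^{1-\alpha}$, so that $vr\le C$, and let
$\wt\Phi(\xi)=\E_\zeta\Phi(V+vrW)$. By \eqref{e:huber},
$\|\wt\Phi(\xi)-\Phi(V)\|_2^2\le C(vr)^{2\alpha}$. Shift equivariance gives
\[
A\xi+rW(\zeta_1,\dots,\zeta_k)=rW(\zeta_1+\xi/r,\dots,\zeta_k+\xi/r).
\]
Differentiate the Gaussian density of the $\zeta_i$. By symmetry in the
$\zeta_i$, and because $W'$ is independent of $\zeta_1$,
\[
\partial_j\wt\Phi(\xi)=\frac kr\,
\E_\zeta\big[\{\Phi(V+vrW)-\Phi(V+vrW')\}\,\zeta_{1j}\big].
\]
Bessel's inequality and \eqref{e:huber} now give
$\sum_j\|\partial_j\wt\Phi\|_2^2\le C(k/r)^2(vr/k)^{2\alpha}$. By the Poincar\'e
inequality, the expected conditional variance of $\Phi(V)$ is at most
\[
Cv^{2\alpha}\{r^{2\alpha}+(k/r)^{2-2\alpha}\}=2Cv^{2\alpha}k^{2\alpha(1-\alpha)} .
\]
Since $k\le C\log(e/h)$, the proof is complete. \qed

\smallskip
For linear $\Phi$ and $\alpha=1$, the last bound is, up to its constant, the
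little Grothendieck theorem (see Pisier, 2012).

\section{Proof of Proposition~\ref{p:net}}

Fix an integer $m\ge1$, and put $\eta=m^{-3/\min(\beta,\vartheta)}$. Let
$\epsilon^2$ be the asserted rate with $\log N$ replaced by $m$. In all three
cases, $\epsilon^2\ge m^{-4\alpha}$.

\smallskip
\emph{Output grid.} Let $\tau_1<\dots<\tau_M$ be a maximal $\eta$-separated
subset $T'$ of $T$. Put $\tau_0=0$, $\tau_{M+1}=1$ and
$I_k=[\tau_{k-1},\tau_{k+1}]$. Then $M\le2/\eta$ and $|I_k|\ge\eta$. Let
$\Lambda_k$ be the piecewise linear hat functions at the $\tau_k$, continued as
constants outside $[\tau_1,\tau_M]$. They are nonnegative and sum to one. If
$\Lambda_k(t_\ell)>0$, the points nearest to $t_\ell$ lie in $I_k$. Hence
$\sum_\ell w_\ell\Lambda_k(t_\ell)\le|I_k|$.

Let $f_k(x)$ be the average of $G_0(x)$ over $I_k$. For any random variables
$H_k$, Jensen's inequality and Assumption~\ref{a:G}(ii) give
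\begin{equation}\label{e:out}
\E\Big\|G_0(X)-\sum_kH_k\Lambda_k\Big\|_T^2
\le2C_0^2\sum_k|I_k|^{1+2\vartheta}+2\sum_k|I_k|\,\|f_k(X)-H_k\|_2^2 .
\end{equation}
The first sum is at most
$C\int\dist(t,T')^{2\vartheta}dt\le C(\Gamma+\eta^{2\vartheta})\le C\epsilon^2$.

Almost every point lies in at most two of the $I_k$. So for $p=2$ the map
$F=(|I_k|^{1/2}f_k)_k$ is regular, and we apply Propositions~\ref{p:fourier}
and~\ref{p:grid} to it. For $p=\infty$ each $f_k$ is regular, and we apply their
scalar versions to each $f_k$.

\smallskip
\emph{Input grid.} Let $S'$ be a maximal $\eta$-separated subset of $S$. Put
$Z=X_{S'}+\eta E$, where $X_{S'}=(X(s))_{s\in S'}$ and $E$ is an independent
standard Gaussian vector. Proposition~\ref{p:grid} applies with
$h=\min(1,\rho+\eta)$, and its bound is at most $C\epsilon^2$.

Let $H\in\CB(e^{Cm};\xi)$ be one of the variables from
Proposition~\ref{p:fourier}. We have
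$\E(e^{i\omega\cdot\xi}\mid Z)=c_\omega e^{ib\cdot Z}$, where $|c_\omega|\le1$,
$b\cdot Z=\E(\omega\cdot\xi\mid Z)$, and
$\eta^2|b|^2\le\var(b\cdot Z)\le|\omega|^2$. Therefore
$H'=\E\{\E(H\mid Z)\mid X\}$ belongs to $\CB(e^{Cm}/\eta;X_{S'})$. For any $f$,
\[
\|f(X)-H'\|_2\le\|f(X)-\E\{f(X)\mid Z\}\|_2+\|f(X)-H\|_2 .
\]
We conclude that there are an integer $A$ with $2/\eta\le A\le e^{Cm}$ and
variables $H_k\in\CB(A;X_{S'})$ for which \eqref{e:out} is at most $C\epsilon^2$.

\smallskip
\emph{The network.} Discarding the frequencies $|\omega|>A^2$ changes $H_k$ by at
most $1/A$. Draw $A^4$ independent frequencies from the normalized total
variation of the remaining measure, as in Barron (1993). The expected squared
sampling error is at most $A^{-2}$. So $H_k$ is within $2/A$, in $\|\cdot\|_2$, of
some sum
\[
\sum_{i\le A^4}c_i\cos(\omega_i\cdot X_{S'}+\theta_i),\qquad
\sum_i|c_i|\le A,\quad|\omega_i|\le A^2,\quad|\theta_i|\le\pi .
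\]
When $\|X\|\le A$, the arguments of the cosines lie in $[-A^4,A^4]$. Replace the
cosine by the network of Lemma~\ref{l:act} with $R=A^4$, and call the result
$g_k(X)$. Then $|g_k(x)|\le A^C(1+\max_{s\in S}|x(s)|)$ for all $x$. By
\eqref{e:mom} with $q$ large, the event $\|X\|>A$ contributes at most $C/A$ to
the error. Hence $\|H_k-g_k(X)\|_2\le C/A$. If $N\ge A$, this remains true after
$g_k$ is multiplied by the truncation indicator.

Likewise, replace $\Lambda_k$ by a network $\wt\Lambda_k$ with uniform error at
most $A^{-4}$. The map
$G(x)=\mathbf 1(\max_{s\in S}|x(s)|\le N)\sum_kg_k(x)\wt\Lambda_k$ then satisfies
\[
\E\|G(X)-G_0(X)\|_T^2\le C(\epsilon^2+A^{-2})\le C\epsilon^2 .
\]
It is a truncated SNO whose widths, sparsity and parameters are at most
$e^{C_2m}$, and $|G|\le e^{C_2m}N$, for some constant $C_2$ with $A\le e^{C_2m}$.
Taking $m=\lfloor(\log N)/C_2\rfloor$ gives $G\in\CG_N$. If this $m$ is zero, then
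$N$ is bounded and $G=0$ suffices. \qed

\section{Proof of Proposition~\ref{p:est}}\label{s:est}

Put $Q_i(G)=\sum_\ell w_\ell\{G(X_i)(t_\ell)^2-2Y_{i\ell}G(X_i)(t_\ell)\}$. The
estimator minimizes $\sum_iQ_i(G)$, and $\E Q_i(G)$ differs from
$\E\|G(X)-G_0(X)\|_T^2$ by a constant. The excess risk is thus at most
\[
2\,\E\sup_{G\in\CG_N}\Big|\frac1n\sum_i\{Q_i(G)-\E Q_i(G)\}\Big| .
\]
We have $|Q_i(G)|\le N^4+2N^2\|Y_i\|_T$. Also $\E\|Y_i\|_T^2\le C$, because
Assumption~\ref{a:G} implies $\sup_t\|G_0(X)(t)\|_2\le C$.

There are at most $J^{N^3}$ choices for the supports of the input weights. Given
these, a member of $\CG_N$ has at most $CN^3$ parameters. As a function of them it
is $CN^C$-Lipschitz in the uniform norm. So $\CG_N$ has a $1/n$-net of
logarithmic size at most $CN^3\log(nNJ)$. Symmetrization and the maximal
inequality for finitely many Rademacher sums bound the last display by
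\[
CN^4\sqrt{N^3\log(nNJ)/n}+CN^2/n\le CN^6\sqrt{\log(nJ)/n}.
\]
This proves the proposition. \qed

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}

We bound the minimax risk below by each term of $\Delta_n$ in turn. Let $\clip$
denote coordinatewise projection onto $[-1,1]$. With $b(t)=(1-|2t-1|)_+$, put
$\mathsf E_dy(t)=\sum_{j\le d}y_jb(dt-j+1)$ for $y\in\R^d$. Then
\begin{equation}\label{e:tent}
\|\mathsf E_dy\|_{L^2}^2=\frac{|y|^2}{3d},\qquad
|\mathsf E_dy(s)-\mathsf E_dy(t)|\le2|y|_\infty(d|s-t|)^\vartheta .
\end{equation}

\emph{The term $\Gamma$.} The operators $G(x)(t)=\pm C_0\dist(t,T)^\vartheta$ are
admissible and produce the same data. One of them has risk at least $C_0^2\Gamma$.

\smallskip
\emph{The term in $\rho$.} At least $1/(2\rho)$ of the spacings of
$S\cup\{0,1\}$ have length at least $1/\{2(J+1)\}\ge c\rho$. The unit sphere of
$\R^k$ has a $1/2$-net with at most $5^k$ points, and for $k=1$ one vector
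suffices up to sign. So for some $k\asymp\log(e/\rho)$ we can assign a unit vector
$e_i\in\R^k$ to each long spacing, in such a way that
$\max_i|e_i\cdot z|\ge|z|/2$ for all $z$. Let $\iota z$ be the function that is a
tent of height $e_i\cdot z$ over the $i$th long spacing and is zero elsewhere.
Then $|z|/2\le\|\iota z\|\le|z|$. Take
\[
X=v\,\iota\zeta,\qquad\zeta\sim N(0,I_k),\qquad v=c\rho^\beta .
\]
This process satisfies Assumption~\ref{a:X} and vanishes on $S$.

Put $r=k^{\min(1/2,\,1-\alpha)}$ and $\mathcal U=\{x:\dist(x,\iota\R^k)\le r\}$. We
construct $g:\mathcal U\to\R^k$ with $g(\iota z)=z$ and
\begin{equation}\label{e:select}
|g(x)-g(y)|\le C\min\{\sqrt{r\epsilon},\ \sqrt k\,\epsilon\},\qquad
\epsilon=\|x-y\|\le r .
\end{equation}
The construction is a smoothed analogue of the Steiner point of a convex set.

For $x\in\mathcal U$, the set $\mathcal C_x=\{z:\|x-\iota z\|\le2r\}$ is convex
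and compact, with diameter at most $8r$. Let $z\in\mathcal C_x$, and choose $z'$
with $\|y-\iota z'\|\le r$. Then $(rz+\epsilon z')/(r+\epsilon)$ lies in
$\mathcal C_y$ and is within $6\epsilon$ of $z$. So $\mathcal C_x$ and
$\mathcal C_y$ are within Hausdorff distance $6\epsilon$. Define
\[
\Psi_x(q)=\tfrac12\max_{z\in\mathcal C_x}|q-z|^2,\qquad
u_x(a)=\max_q\{a\cdot q-\Psi_x(q)\}.
\]
The function $\Psi_x$ is $1$-strongly convex, and its subgradients at $q$ lie in
$q-\mathcal C_x$. So the maximizer $q_x(a)=\nabla u_x(a)$ lies in
$a+\mathcal C_x$. At the points $q_x(a)$ and $q_y(a)$ we therefore have
$|\Psi_x-\Psi_y|\le C\epsilon(r+|a|)$. Comparing the two maxima and using strong
convexity, we obtain
\[
|u_x(a)-u_y(a)|+|q_x(a)-q_y(a)|^2\le C\epsilon(r+|a|).
\]
Let $g(x)=\E q_x(a)$ with $a\sim N(0,r^2k^{-1}I_k)$. The bound on $q_x-q_y$ gives
the first estimate in \eqref{e:select}. Gaussian integration by parts gives
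\[
g(x)-g(y)=kr^{-2}\,\E[a\{u_x(a)-u_y(a)\}].
\]
By Bessel's inequality, this has norm at most
$\sqrt k\,r^{-1}\|u_x(a)-u_y(a)\|_2\le C\sqrt k\,\epsilon$, which is the second
estimate. Finally, $g(\iota z)=z$ because $\mathcal C_{\iota z}$ is symmetric
about $z$.

Now \eqref{e:select} implies $|g(x)-g(y)|\le C\sqrt k\,(\epsilon/r)^\alpha$. For
$\alpha\le1/2$, use the first estimate and $r=\sqrt k$. For $\alpha>1/2$, take
the geometric mean of the two estimates with weights $2-2\alpha$ and $2\alpha-1$,
and use $r=k^{1-\alpha}$. Consequently,
\[
g_1(x)=\{1-\dist(x,\iota\R^k)/r\}_+\clip g(x),
\]
extended by zero outside $\mathcal U$, satisfies
$|g_1(x)-g_1(y)|\le C\sqrt k\,(\|x-y\|/r)^\alpha$ on all of $C[0,1]$.

Put $G_0(x)=c(vr)^\alpha\,\mathsf E_kg_1(x/v)$. By \eqref{e:tent} and the bound
$(vr)^\alpha k^\vartheta\le C$, it satisfies Assumption~\ref{a:G} with $p=2$ when
$c$ is small. Moreover $G_0(X)=c(vr)^\alpha\,\mathsf E_k\clip\zeta$ is independent
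of everything the estimator sees. The risk is at least its integrated variance,
which is of order $(vr)^{2\alpha}\asymp\rho^{2\alpha\beta}k^\kappa$.

\smallskip
\emph{The term in $n$.} We adapt the construction of Y.~Liu (2026, Section~5).
Let $m=\lceil\log_2(4n)\rceil$, and let $(\mu_j,\phi_j)$ be the covariance
eigenpairs of $X$ on $L^2[0,1]$, in decreasing order. We need only
$\mu_m\ge cm^{-2\beta-1}$. This holds for
$X(t)=cm^{-\beta-1/2}\sum_{j\le m}\xi_j\cos(\pi jt)$, which satisfies
Assumption~\ref{a:X}. With $\Phi_0$ the standard normal distribution function, put
\[
\tau(x)=\big(2\pi\Phi_0(\langle x,\phi_j\rangle/\sqrt{\mu_j})\big)_{j\le m},\qquad
\mathbf v(\tau)=\bigotimes_{j\le m}(\cos\tau_j,\sin\tau_j).
\]
The map $\tau$ is $Cm^{\beta+1/2}$-Lipschitz. The unit vector
$\mathbf v=\mathbf v\{\tau(X)\}$ has second-moment matrix $2^{-m}I$.

Lemma~4 of Y.~Liu (2026) states the following. Let $1\le d\le m$, and let $A$ be
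a $d\times2^m$ matrix with iid $N(0,1)$ entries. One can construct from $A$,
measurably, a $C\sqrt m$-Lipschitz map $h_A:\R^m\to\R^d$, with $C$ universal. For
each fixed $\tau$, with probability at least $1-e^{-8m}$, $h_A(\tau)$ is the
projection of $A\mathbf v(\tau)$ onto the centered ball of radius $8\sqrt d$.

Let $d\in\{1,m\}$, $\delta=\sqrt d\,m^{-\beta-1}$ and
$G_A(x)=c\delta^\alpha\,\mathsf E_d\clip h_A\{\tau(x)\}$. By \eqref{e:tent},
\[
\|G_A(x)-G_A(y)\|_{L^2}\le Cc\,\delta^\alpha\min(1,\|x-y\|/\delta)
\le Cc\|x-y\|^\alpha .
\]
For $d=m$, the condition $\vartheta\le\alpha(\beta+1/2)$ gives
$\delta^\alpha d^\vartheta\le1$, so $G_A$ is admissible with $p=2$ for small $c$.
For $d=1$, $G_A$ is admissible with $p=\infty$ and every $\vartheta$.

Let $\Pi$ project onto the span of the vectors $\mathbf v\{\tau(X_i)\}$, $i\le n$,
and put $A'=A(2\Pi-I)$. Given the predictors, $A'$ has the law of $A$. Outside an
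event of probability $o(1)$, the operators $G_A$ and $G_{A'}$ produce the same
training data, and
\[
G_A(X)-G_{A'}(X)=c\delta^\alpha\,\mathsf E_d(\clip A\mathbf v-\clip A'\mathbf v).
\]
Indeed, the lemma fails at one of the $n+1$ points with probability at most
$2(n+1)e^{-8m}$. At the new point, the projection onto the ball is absorbed by
$\clip$ if $d=1$, and is inactive with probability $1-o(1)$ if $d=m$.

Since $\E|\Pi\mathbf v|^2\le n2^{-m}\le1/4$, we have $|\Pi\mathbf v|^2\le1/2$ with
probability at least $1/2$. On that event, given the predictors,
$(A\mathbf v)_j$ and $(A'\mathbf v)_j$ are standard normal with correlation
$2|\Pi\mathbf v|^2-1\le0$. Their clipped values are then nonpositively correlated.
The variable $d^{-1}|\clip A\mathbf v-\clip A'\mathbf v|^2$ thus has mean at least
$c$, and it is bounded by $4$. By the triangle inequality, the risks under $G_A$
and $G_{A'}$ have expected sum at least $c\delta^{2\alpha}$ for large $n$. The
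minimax risk is therefore at least $cm^{-\alpha(2\beta+1)}$ for $p=2$, and at
least $cm^{-\alpha(2\beta+2)}$ for $p=\infty$. \qed

\section{Proof of Theorem~\ref{t:sup}(iii)}

Both processes can be written as $X(t)=\mathbb W(k_t)$, where $\mathbb W$ is white
noise on $L^2(\R)$ and $\wh k_t(\omega)=(e^{-i\omega t}-\epsilon_0)g(\omega)$. For
fractional Brownian motion, $\epsilon_0=1$ and $g=c|\omega|^{-\beta-1/2}$. For the
Mat\'ern process, $\epsilon_0=0$ and $g=c(a^2+\omega^2)^{-(2\beta+1)/4}$ with
$a>0$.

\smallskip
\emph{Localization.} Following Meyer, Sellan and Taqqu (1999), expand $\mathbb W$
in the orthonormal basis $2^{j/2}\varphi(2^j\cdot-k)$, $j,k\in\mathbb Z$, of Meyer
wavelets. Here $\wh\varphi$ is smooth, with compact support away from zero. The
coefficient functions are
\[
\psi_{jk}(t)=\Psi_j(2^jt-k)-\epsilon_0\Psi_j(-k),\qquad
\Psi_j(y)=\frac{2^{j/2}}{2\pi}\int e^{i\omega y}g(2^j\omega)\wh\varphi(\omega)\,d\omega .
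\]
For $j\ge0$, integration by parts gives
$|\Psi_j(y)|\le C_q2^{-j\beta}(1+|y|)^{-q}$ for every $q$. So the terms with
$|k|\le2^{j+1}$, of which there are at most $5\cdot2^j$, satisfy
$\sum_k|\psi_{jk}|\le C2^{-j\beta}$.

All other terms satisfy $\|\psi_{jk}\|\le C_q2^{-c|j|}(1+|k|)^{-q}$. For $j<0$,
this follows from the factor $2^{j/2}$ in the Mat\'ern case. In the fractional
case it follows from $\Psi_j=2^{-j\beta}\Psi_0$ and the mean value theorem. The
square roots of these norms are summable, so the $i$th largest norm is
$O(i^{-2})$. Those with rank in $[2^j,2^{j+1})$ have sum $O(2^{-j})$. Place them in
block $j+3$ together with the main terms of level $j$, and pad with zeros. This
proves \eqref{e:loc}.

\smallskip
\emph{Lower bounds.} For real $\phi\in C_c^\infty(0,1)$, define $e_\phi$ by
$\wh e_\phi=\wh\phi/g$. Then
\[
\E\{X(t)\mathbb W(e_\phi)\}=\phi(t),\qquad
\|e_\phi\|_{L^2}^2\le C\int|\wh\phi(\omega)|^2(1+|\omega|)^{2\beta+1}d\omega .
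\]
If $\phi$ is a combination of disjoint translates of a fixed bump scaled to width
$h\le1$, the right side is at most
$Ch^{-2\beta-1}(\|\phi\|_{L^2}^2+h^4\|\phi''\|_{L^2}^2)\le
Ch^{-2\beta-1}\|\phi\|_{L^2}^2$. With $m$ bumps of width $1/m$, the max--min
principle gives $\mu_m\ge cm^{-2\beta-1}$. Section~\ref{s:lower} with $d=1$
therefore yields the first term of $\Delta_n'$. The term $\Gamma$ is obtained as
before.

Now take one bump in a largest spacing of $S\cup\{0,1\}$, equal to one at its
midpoint $s$. Then $\mathbb W(e_\phi)$ is independent of the grid values, so
$v^2=\var\{X(s)\mid X_S\}\ge\|e_\phi\|_{L^2}^{-2}\ge c\rho^{2\beta}$. The operator
$G_0(x)(t)=cv^\alpha\sin\{x(s)/v\}$ is admissible with $p=\infty$. Since
$\inf_a\var\sin(a+\xi_1)>0$, every estimator has risk at least
$c\rho^{2\alpha\beta}$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

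Adcock, B., Griebel, M. and Maier, G. (2024). The sample complexity of learning
Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Adcock, B., Griebel, M. and Maier, G. (2026). Near-optimal learning of Gaussian
Sobolev operators. arXiv:2607.11921.

Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for
operator learning. arXiv:2512.17805.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball.
\emph{Israel J. Math.} 211. arXiv:1309.3315.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a
sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 930--945.

Chen, T. and Chen, H. (1995). Universal approximation to nonlinear operators by
neural networks with arbitrary activation functions and its application to
dynamical systems. \emph{IEEE Trans. Neural Networks} 6, 911--917.

Ferraty, F. and Vieu, P. (2006). \emph{Nonparametric Functional Data Analysis}.
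Springer.

Hsing, T. and Eubank, R. (2015). \emph{Theoretical Foundations of Functional Data
Analysis, with an Introduction to Linear Operators}. Wiley.

Hsing, T., Huang, S.-Y. and Morimoto, T. (2026). Function-on-function regression
through separable neural operators. arXiv:2608.19070.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math.
Statist.} 35, 73--101.

Liu, H., Yang, H., Chen, M., Zhao, T. and Liao, W. (2024). Deep nonparametric
estimation of operators between infinite dimensional spaces. \emph{J. Mach.
Learn. Res.} 25(24), 1--67.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under
product measures. arXiv:2612.00555.

Lu, L., Jin, P., Pang, G., Zhang, Z. and Karniadakis, G. E. (2021). Learning
nonlinear operators via DeepONet based on the universal approximation theorem of
operators. \emph{Nature Mach. Intell.} 3, 218--229.

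Mas, A. (2012). Lower bound in regression for functional data by representation
of small ball probabilities. \emph{Electron. J. Stat.} 6, 1745--1778.

Meister, A. (2016). Optimal classification and nonparametric regression for
functional data. \emph{Bernoulli} 22, 1729--1744.

Meyer, Y., Sellan, F. and Taqqu, M. S. (1999). Wavelets, generalized white noise
and fractional integration: the synthesis of fractional Brownian motion.
\emph{J. Fourier Anal. Appl.} 5, 465--494.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces.
\emph{Lecture Notes in Math.} 1206, 167--241.

Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer.
Math. Soc.} 49, 237--323.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta
Sci. Math. (Szeged)} 34, 335--343.

Ramsay, J. O. and Silverman, B. W. (2005). \emph{Functional Data Analysis}, 2nd
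ed. Springer.

Sonoda, S. and Murata, N. (2017). Neural network with unbounded activation
functions is universal approximator. \emph{Appl. Comput. Harmon. Anal.} 43,
233--268.

Weihs, A. and Schaeffer, H. (2026). Multiple neural operators achieve
near-optimal rates for multi-task learning. arXiv:2605.22724.

\endgroup
\end{document}
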